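# Exact Succinct Balanced Allocation by Rotating Pointers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alaei, Kumar, Malekian, and Vee showed that balanced allocation with the $L_1$ penalty is a min-cost flow problem. They also showed that, when the instance has some spare supply, a constant number of values per node suffices to approximate the allocation on any edge in constant time.

We give a short, elementary proof of an exact form of this theorem, valid for every feasible instance in the same unit-cost arithmetic model. Starting from an optimal flow, each node rotates a pointer through the opposite side of the graph, and flow is shifted around cycles of pointers. In the end, apart from one stored edge per node, a comparison of two small counters decides which of two known values an edge carries. The analysis of this process consists of one invariant and one inequality.

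## 1. INTRODUCTION

A publisher who sells *guaranteed delivery* contracts promises each advertiser a fixed number of impressions from a chosen audience. An allocation is *balanced* to the extent that each advertiser receives a proportional sample of that audience.

**Motivation.** An allocation has one value for each eligible pair of a contract and an impression, whereas a server would like to keep only a few values for each contract and each impression. For the $L_1$ penalty, dual prices confine each pair to an interval, but they do not say which point of the interval to use. Making these choices consistently in linear space is the main difficulty in the work of Alaei et al. [3].

Their solution makes the flow a function of real-valued node heights. They raise the heights until flow is nearly conserved, bound the remaining excess, correct for it by scaling the demands up and the flow down, and then bound the cost of scaling.

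For contracts $C$ and impressions $I$, their result is as follows [3, Theorems 2 and 8, Lemma 7]. Suppose the instance stays feasible when all demands grow by a factor $(1+\epsilon)^2$. Then a min-cost flow and $O((|C|+|I|)|C||I|/\epsilon)$ further iterations yield a linear-size representation with constant query time. The represented allocation respects the supplies and gives each contract between $1$ and $1+\epsilon$ times its demand.

**Our contributions.** We prove this guarantee with $\epsilon=0$, for every feasible instance, using a different representation (Theorem 5). The represented allocation is exactly optimal. It is found from a min-cost flow in at most $2(|C|+|I|)|C||I|$ iterations, each taking $O(|C|+|I|)$ time.

The proof is short because the allocation is feasible and optimal at every step. There is thus no excess to bound, no cut argument, and no scaling. Apart from a call to a standard min-cost flow algorithm and one shortest-path computation, everything is proved below.

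**Related work.** Earlier work falls into two groups: compact representations of allocations, and the combinatorial algorithms from which we borrow.

Vee, Vassilvitskii, and Shanmugasundaram [11] recover the optimum of a strictly convex allocation problem from its Lagrange multipliers. Breaking $L_1$ ties by a strictly convex function and applying the KKT conditions in this way is the shortest earlier route we know to the *existence* of a representation. To obtain the full theorem, that route must still compute the multipliers. This takes either an exact convex flow algorithm, such as Végh's [12], or an iterative method with a convergence analysis and a repair stage, as in SHALE [5]. Our argument gives existence and the algorithm together, with no nonlinear optimization.

Agrawal, Zadimoghaddam, and Mirrokni [1] describe near-optimal fractional matchings by node scores. In the more demanding streaming setting, van den Brand, Song, and Weng [6] represent an approximate min-cost flow on $n$ nodes in $\tilde O(n^{1.5})$ space with $\tilde O(\sqrt n)$ query time.

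The network in Section 3 and the use of prices are from [3], and Lemma 2 is textbook complementary slackness [2]. Shifting flow along pointers comes from algorithms for the stable allocation problem [4], in particular that of Dean and Munshi [7]. Cyclically advancing pointers are familiar from rotor-routing [9], and giving priority to later passes over a list appears in Kavitha's multi-level Gale–Shapley algorithm [10]. Our bound on the number of passes is a distance-label argument in the style of Goldberg and Tarjan [8]. What we add is the ownership rule of Section 4.1, under which the pointer counters themselves encode the allocation.

## 2. PRELIMINARIES

Each impression $i\in I$ has a supply $s_i>0$. Each contract $c\in C$ has a demand $d^c>0$, a weight $w^c>0$, and a nonempty bucket $\mathrm{imp}(c)\subseteq I$. Contracts and impressions are called *nodes*, and $n=|C|+|I|$.

A *pair* is any $(c,i)\in C\times I$. It is an *edge* if $i\in\mathrm{imp}(c)$. The ideal amount on an edge is
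$$\delta_i^c=d^c s_i/S^c,\qquad\text{where } S^c=\sum_{j\in\mathrm{imp}(c)}s_j .$$

An *allocation* $y$ assigns a value $y_i^c\ge0$ to each pair, with value $0$ on non-edges. The *total* of a node is the sum of $y$ over the pairs containing it. An allocation is *feasible* if each contract $c$ has total $d^c$ and each impression $i$ has total at most $s_i$. We assume throughout that a feasible allocation exists.

As in [3], space counts stored numbers, arithmetic operations take unit time, and a query names an edge.

## 3. THE $L_1$ PENALTY FUNCTION

The problem is to find a feasible allocation that minimizes
$$\sum_{c\in C} w^c\sum_{i\in\mathrm{imp}(c)}|y_i^c-\delta_i^c|. \tag{1}$$

Let $G$ be the network on $C\cup I\cup\{s,t\}$ with the following arcs:

- for each contract, an arc $s\to c$ of capacity $d^c$ and cost $0$;
- for each impression, an arc $i\to t$ of capacity $s_i$ and cost $0$;
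- for each edge, two arcs $c\to i$, one of capacity $\delta_i^c$ and cost $0$, the other of capacity $d^c-\delta_i^c$ and cost $2w^c$.

A flow *induces* the allocation in which $y_i^c$ is the combined flow from $c$ to $i$.

**THEOREM 1.** *Every min-cost maximum $s$–$t$ flow in $G$ induces an optimal solution to (1).*

PROOF. The two arcs of an edge have combined capacity $d^c$. Hence the feasible allocations are exactly those induced by flows that saturate all arcs leaving $s$. Since a feasible allocation exists, these flows are the maximum flows.

The cheapest flow inducing a feasible $y$ fills the free arc of each edge first, so it costs $\sum_c 2w^c\sum_{i\in\mathrm{imp}(c)}\max(0,y_i^c-\delta_i^c)$. This equals (1), because for each $c$ the differences $y_i^c-\delta_i^c$ sum to zero. $\square$

## 4. RECONSTRUCTION FOR $L_1$

We first replace the costs by intervals. Fix a min-cost maximum flow $f$. Its residual graph has no negative cycle, since pushing flow around one would lower the cost. We can therefore define the *price* $p(v)$ as the least cost of a residual path ending at $v$, with any starting point and with the empty path allowed. Every residual arc $u\to v$ then has cost at least $p(v)-p(u)$.

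For each pair, define
$$\begin{aligned}
\mathsf{lo}(c,i)&=\text{total capacity of the arcs } c\to i \text{ of cost}<p(i)-p(c),\\
\mathsf{hi}(c,i)&=\text{total capacity of the arcs } c\to i \text{ of cost}\le p(i)-p(c).
\end{aligned}\tag{2}$$
Both are $0$ on non-edges.

**LEMMA 2.** *The allocation $y$ induced by $f$ satisfies $\mathsf{lo}\le y\le\mathsf{hi}$. Every $\bar y$ within these bounds that has the same node totals as $y$ is an optimal solution to (1).*

PROOF. An arc $c\to i$ of cost less than $p(i)-p(c)$ cannot be residual, so it is full. If its cost is greater than $p(i)-p(c)$, its reverse cannot be residual, so it is empty. This gives the bounds.

It also shows that we can turn $f$ into a maximum flow inducing $\bar y$ by changing only arcs $c\to i$ of cost exactly $p(i)-p(c)$. The cost changes by $\sum_{c,i}(p(i)-p(c))(\bar y_i^c-y_i^c)$, which is zero because the node totals agree. Theorem 1 now applies. $\square$

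It remains to find, within these bounds and with these totals, one allocation that has a short description.

### 4.1 Computing the representation

Number the nodes of each side from $0$, and identify a node with its number in formulas. Let $n_v$ be the size of the side opposite to $v$.

Each node $v$ has an integer counter $h(v)$, which starts at $0$ and increases in unit steps. The node *points at* the opposite node numbered $h(v)\bmod n_v$, and at the pair they form. The number of times its pointer has visited $u$, including any current visit, is
$$\mathsf{visits}(v,u)=1+\left\lfloor\frac{h(v)-u}{n_v}\right\rfloor. \tag{3}$$

We use three terms.

- The *owner* of a pair $(c,i)$ is $c$ if $\mathsf{visits}(c,i)\ge\mathsf{visits}(i,c)$, and is $i$ otherwise.
- The pair is *settled* if $c$ owns it and $y_i^c=\mathsf{hi}(c,i)$, or if $i$ owns it and $y_i^c=\mathsf{lo}(c,i)$.
- A node is *busy* if it owns the pair it points at and that pair is not settled.

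Informally, contracts try to fill pairs, impressions try to empty them, and the more frequent visitor prevails.

**Algorithm 1** Rotating the pointers.

1. Start with the allocation $y$ induced by $f$, and with all counters at $0$.
2. While some node $v$ has $h(v)<n_v$:
   - (a) Walk from $v$ along the pointers, until the walk reaches a node that is not busy or closes a cycle of busy nodes.
   - (b) If it closes a cycle, raise $y$ on the pairs pointed at by the cycle's contracts and lower $y$ on the pairs pointed at by its impressions. Change them all by the same amount, namely the least amount that settles one of them.
   - (c) Increment the counter of one node of the walk that is not busy.

Step (c) is always possible, since the owner of a pair settled in step (b) is no longer busy. Call a pair *visited* once either of its nodes has pointed at it.

**LEMMA 3.** *Algorithm 1 preserves the node totals and the bounds $\mathsf{lo}\le y\le\mathsf{hi}$. Moreover, at all times,*
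$$\textit{every visited pair that is not settled is pointed at by its owner.}\tag{$*$}$$

PROOF. Only step (b) changes $y$. The pairs of the cycle have distinct owners, so they are distinct. The cycle alternates between the two sides, so each of its nodes lies in one raised pair and one lowered pair, and keeps its total. Each pair moves toward the bound that would settle it and does not pass that bound.

Initially $(*)$ holds, because the owner of a visited pair has visited it and no pointer has moved. Step (b) preserves $(*)$, because it changes only pairs that their owners point at.

Suppose step (c) increments $h(u)$. Since $u$ is not busy, the pair it leaves is settled or is owned by the other node, so $(*)$ did not need $u$'s pointer there. The only visit count that changes is that of $u$ on the pair where it arrives. If this pair thereby becomes visited or changes owner, then $u$ owns it and points at it. $\square$

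**LEMMA 4.** *Algorithm 1 keeps $h(u)\le n\cdot n_u$ for every node $u$, and stops within $2n|C||I|$ iterations.*

PROOF. Let $\mathsf{level}(v)=\lfloor h(v)/n_v\rfloor$ be the number of full turns made by $v$'s pointer. If a busy node $v$ points at $u$, then $v$ owns their pair, and so
$$\mathsf{level}(u)\le\mathsf{visits}(u,v)\le\mathsf{visits}(v,u)=\mathsf{level}(v)+1 .$$
The walk in step (a) starts at level $0$ and has at most $n$ distinct nodes, so all of them have level less than $n$. Thus $h(u)$ is incremented only when $h(u)<n\cdot n_u$. Each iteration increments one counter, and $\sum_u n_u=2|C||I|$. $\square$

### 4.2 Reconstruction using the representation

When Algorithm 1 stops, we store three numbers for each node $v$: its price $p(v)$, its counter $h(v)$, and the value $z(v)$ of $y$ on the pair that $v$ points at. We also keep the node data $s_i$, $d^c$, $w^c$, and $S^c$.

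**Algorithm 2** Reconstruction of the edge $(c,i)$.

1. If $c$ points at $i$, return $z(c)$. If $i$ points at $c$, return $z(i)$.
2. Otherwise, return $\mathsf{hi}(c,i)$ if $c$ owns the pair, and $\mathsf{lo}(c,i)$ if $i$ does.

**THEOREM 5.** *For every feasible instance, there is an optimal solution $y$ to (1) such that Algorithm 2 returns $y_i^c$ exactly, for any given edge, in $O(1)$ time from $O(|C|+|I|)$ stored numbers. These numbers are computed by one min-cost flow, one shortest-path computation, and at most $2(|C|+|I|)|C||I|$ iterations of $O(|C|+|I|)$ time each.*

PROOF. Let $y$ be the final allocation of Algorithm 1. It is optimal by Lemmas 2 and 3. Every pointer has made a full turn, so every pair is visited. By $(*)$, a pair at which neither node points is settled. Hence Algorithm 2 returns $y_i^c$.

A query evaluates (2) on two arcs and (3) twice, using only the numbers stored at $c$ and $i$. Lemma 4 bounds the number of iterations. With $y$ held in a $|C|\times|I|$ table during preprocessing, each iteration does constant work per node. $\square$

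In particular, the reconstructed allocation respects every supply, meets every demand exactly, and loses nothing in the objective. It therefore satisfies the guarantee of [3] for every $\epsilon>0$.

**Remark.** The representation does not rely on packing information into long numbers. Each counter is an integer at most $n^2$, and each price is a signed sum of at most $n+1$ arc costs. Algorithm 1 only adds, subtracts, and compares flow values. So if the capacities and $f$ are integer multiples of a common unit, then so is each $z(v)$, which lies between $0$ and $\max_c d^c$.

## 5. CONCLUSIONS

For every feasible instance, some optimal $L_1$ allocation is determined by the input and by a price, a counter, and a single flow value at each node. The prices reduce each edge to an interval. The counters then select an endpoint of that interval on all but at most $|C|+|I|$ edges.

We have not treated the separate results of [3] on soft demands and convex penalties. Two questions remain. Can the counters be computed as fast as a maximum flow? Can they be computed efficiently without ever holding the whole allocation in memory?
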